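# Sharp order of the error amplification in linear hybrid multi-observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid multi-observer runs a nominal observer in parallel with $N$ additional modes and selects one of them using an output-based cost. Petri, Postoyan, Astolfi, Nešić and Andrieu proved that this cost never exceeds the nominal one, and asked what can be guaranteed for the state estimation error. We study this question for linear time-invariant plants of dimension $n$ with stable modes, by comparing the squared $\mathcal L_2$ gain of the selected error with that of the worst mode. With constant gains and without resets, the ratio is at most $\min\{N+1,8n\}$ for every selection rule. This order is optimal: for every tuning of the single-output scheme, some plant and gains attain it up to an absolute constant. With isotropic weights and in dimension proportional to $N$, the ratio approaches $N+1$ even when every mode is an $\mathcal H_\infty$-optimal estimator. With resets and positive isotropic weights, it is unbounded already for $n=2$ and $N=1$.

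## I. Introduction

The choice of an observer gain is a compromise between convergence speed and sensitivity to perturbations. A bank of observers allows this choice to be made online, an idea that comes from supervisory control and estimation [3], [4]. The difficulty is that the supervisor does not see the state estimation error and has to rank the observers from output data.

The hybrid multi-observer of Petri *et al.* [1], [2] ranks its modes by a discounted least-squares cost inspired by [5]. The scheme is input-to-state stable, and its monitored cost is never larger than that of the nominal observer. Properties of a cost based on the state estimation error are left open in [1, Sections VII and IX]. The answer is not obvious even when all the modes are good observers, because each could be selected just when its error is large.

Several lines of work are related to this question. In moving horizon estimation, bounds on the state error have been derived from bounds on a least-squares cost and a detectability property [6], [7]. They do not compare a bank with its members. The $\mathcal L_2$ gain of switched linear systems is characterized in [8], [9], and the effect of realizations and resets on stability is studied in [10]. In that framework a bank has $(N+1)n$ states, and we know of no resulting bound that is independent of $N$.

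The closest estimates come from harmonic analysis. The pointwise maximum of $N$ Fourier multiplier operators has norm $O(\sqrt{\log(N+1)})$ under uniform derivative bounds [11], which observers with sharp resonances violate. For scalar transfer functions of degree $n$, the variation-norm Carleson theorem [12] can be combined with Spijker's lemma [13]. This gives a squared norm of order $n^{1+\delta}$ for each $\delta>0$.

We determine the order of the worst-case *amplification*, that is, the squared $\mathcal L_2$ gain of the selected error divided by that of the worst mode. All results concern linear time-invariant plants and stable modes.

- With constant gains and without resets, the amplification is at most $\min\{N+1,8n\}$ for any selection rule (Theorem 1). The underlying maximal inequality has no loss $n^\delta$ and holds for any number of inputs and outputs.
- For every single-output tuning, the rule of [1] attains this order on some plant (Corollary 1). With isotropic weights, it can lose a factor arbitrarily close to $N+1$ with modes that are all $\mathcal H_\infty$-optimal (Theorem 2).
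- Both restrictions in Theorem 1 are needed. For positive isotropic weights, resets make the amplification unbounded for $n=2$ and $N=1$ (Theorem 3), and time-varying gains bring it close to $N+1$ for $n=3$ (Proposition 2).

The upper bound uses the duality argument of Kolmogorov, Seliverstov and Plessner [14, Ch. XIII] and the elementary half of Nehari's theorem [15]. The step that appears to be new is to bound the correlation of two modes by a monotone function that depends on only one of them.

**Notation and Preliminaries.** The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and the $\mathcal L_2$ norm of a signal by $\|\cdot\|$. Signals and impulse responses on $\mathbb R_{\ge0}$ are extended by zero to negative times. We write $*$ for convolution and $\mathbf 1_I$ for the indicator of $I$. A function is *piecewise analytic* if each bounded interval splits into finitely many intervals, on the interior of each of which it agrees with a function analytic near the closure. For $z\in\mathcal L_2(\mathbb R)$, the one-sided maximal theorem of Hardy and Littlewood [16] states that

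$$\|\mathcal Mz\|\le2\|z\|,\qquad \mathcal Mz(t):=\sup_{h>0}\frac1h\int_{t-h}^t|z(s)|\,ds. \tag{1}$$

Hybrid solutions are understood as in [1], [17]. We omit the jump counter.

## II. Problem statement

Consider the plant

$$\dot x=Ax+Bv,\qquad y=Cx+Dw, \tag{2}$$

with state $x\in\mathbb R^n$, disturbance $v$ and measurement noise $w$. A known input would cancel from the error equations and is omitted. For $k\in\{1,\dots,N+1\}$, with $N\geq1$, mode $k$ is

$$\dot{\hat x}_k=A\hat x_k+L_kr_k,\qquad r_k:=y-C\hat x_k, \tag{3}$$

and mode 1 is the nominal observer. The gains are constant except in Section V-C. With $F_k:=A-L_kC$, the error $e_k:=x-\hat x_k$ satisfies

$$\dot e_k=F_ke_k+Bv-L_kDw. \tag{4}$$

Let $\gamma_k$ be the $\mathcal L_2$ gain of (4) from $(v,w)$ to $e_k$ when $e_k(0)=0$, and let $\gamma:=\max_k\gamma_k$. If $F_k$ is Hurwitz, $\gamma_k$ is the $\mathcal H_\infty$ norm of (4).

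The upper bound only requires Hurwitz matrices $F_k$. All our examples satisfy the following stronger property.

**Assumption 1.** There is $\alpha>0$ such that, for each $k$, some $P_k\succ0$ satisfies $F_k^\top P_k+P_kF_k\prec-\alpha P_k$.

For constant gains, this means that the eigenvalues of each $F_k$ have real parts below $-\alpha/2$. By Young's inequality, Assumptions 1 and 2 of [1] then hold with $V(e)=e^\top P_1e$ and the same $\alpha$. Since (2) is also forward complete, the examples belong to the class studied in [1].

## III. Hybrid estimation scheme

We recall the scheme of [1] and define the quantity to be bounded.

### A. Monitoring variables, selection and resets

A *tuning* consists of $\nu>0$, $\varepsilon>0$ and weights $\Lambda_1,\Lambda_2\succeq0$, at least one of which is positive definite. The analysis in [1] requires $\nu\le\alpha$. For a single output, we call the weights *isotropic* if $\Lambda_1=\lambda_1$ and $\Lambda_2=\lambda_2I$. The monitoring variables obey

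$$\dot\eta_k=-\nu\eta_k+g_k,\qquad g_k:=r_k^\top(\Lambda_1+L_k^\top\Lambda_2L_k)r_k. \tag{5}$$

The selected mode is denoted by $\sigma$. The system may flow while $\eta_\sigma\le\eta_k$ for all $k$, and may jump when $\eta_k\le\eta_\sigma$ for some $k\ne\sigma$. The new index $\sigma^+$ minimizes $\eta_k$ over $k\neq\sigma$, and ties are resolved in favor of the least $g_k$. A jump leaves modes $1$ and $\sigma^+$ unchanged. Every other mode is updated by

$$\eta_k^+=\eta_k+\varepsilon\quad\text{(without resets)},\qquad (\hat x_k^+,\eta_k^+)=(\hat x_{\sigma^+},\eta_{\sigma^+}+\varepsilon)\quad\text{(with resets)}.$$

### B. Solutions and amplification

A solution starts *from rest* if $x$, all $\hat x_k$ and all $\eta_k$ are initially zero. The initial value of $\sigma$ is arbitrary.

A maximal solution is *regular* if it jumps only when it cannot flow for a positive time. This removes an ambiguity of the model: since mode 1 is never penalized, a switch away from it could be undone at once. Regular solutions are solutions in the sense of [1], so restricting attention to them only strengthens the lower bounds.

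For $0<\gamma<\infty$, the amplification is

$$\rho:=\sup\frac{\|e_\sigma\|^2}{\gamma^2\|(v,w)\|^2}, \tag{6}$$

where the supremum is over nonzero inputs in $\mathcal L_2$ and regular solutions from rest. Multiplying the inputs by $R$ and $\varepsilon$ by $R^2$ multiplies the errors by $R$ and preserves the switching times. Hence $\rho$ does not depend on $\varepsilon$. To prove a lower bound, we may therefore fix the input first and then take $\varepsilon$ small.

The next lemma shows that the accumulated penalties are then negligible. Without resets, the functions $g_k$ do not depend on the switching, and we define the unpenalized costs

$$\xi_k(t):=\int_0^te^{-\nu(t-s)}g_k(s)\,ds.$$

**Lemma 1.** *Consider the scheme without resets, and fix an input for which all $g_k$ are piecewise analytic. Regular solutions from rest exist and are defined for all $t\ge0$. If $\xi_k<\xi_l$ on a compact interval $I$, then for small enough $\varepsilon$ no such solution selects mode $l$ on $I$.*

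**Proof:** Fix $t_f>\max I$. Split $[0,t_f]$ into finitely many intervals such that, on the interior of each, every difference $g_i-g_j$ is positive, negative or identically zero.

Flow is blocked at time $t$ exactly when some $i\ne\sigma$ satisfies $\eta_i=\eta_\sigma$ at $t$ and $g_i<g_\sigma$ immediately after $t$. A jump is then possible, and it keeps $\eta_\sigma$ minimal. After a jump to mode 1, all other monitoring variables exceed $\eta_1$, so flow is possible. After a jump to another mode, only mode 1 can be tied with it. Thus at most two jumps occur at any one time.

In the interior of an interval of the partition, each jump selects a mode that is strictly lower in the fixed ordering of the $g_i$. At most $N$ jumps occur there. The number of jumps in $[0,t_f]$ is therefore bounded by some $J$ independent of $\varepsilon$. As $t_f$ is arbitrary, the first claim follows.

Finally, $\xi_i\le\eta_i\le\xi_i+J\varepsilon$ on $[0,t_f]$ for every $i$. Hence $\eta_k<\eta_l$ on $I$ as soon as $J\varepsilon<\min_I(\xi_l-\xi_k)$. ∎

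## IV. Performance guarantees

### A. Bound on the selected error

Without resets, the possible loss stops growing once the number of modes is comparable to the dimension of the plant.

**Theorem 1.** *Consider (2)–(4) with constant gains, Hurwitz matrices $F_k$, no resets and $e_k(0)=0$ for all $k$. For every $(v,w)\in\mathcal L_2$ and every measurable $\sigma:\mathbb R_{\ge0}\to\{1,\dots,N+1\}$,*

$$\|e_\sigma\|^2\le\min\{N+1,\,8n\}\,\gamma^2\,\|(v,w)\|^2. \tag{7}$$

Theorem 1 requires no dwell-time, no common Lyapunov function and no bound on the gains. The selection may even depend on future inputs. The factor $N+1$ follows from $|e_\sigma|^2\le\sum_k|e_k|^2$. The factor $8n$ follows from Proposition 1 below, applied to (4) with the outputs divided by $\gamma$. The case $\gamma=0$ is trivial.

### B. Maximal inequality

Let $p$ be a real Hurwitz polynomial of degree $n$. Let $E\subset\mathcal L_2(\mathbb R_{\ge0})$ be the $n$-dimensional space of real solutions to $p(d/dt)\varphi=0$, and define

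$$\kappa(t):=\max\{\varphi(t)^2:\varphi\in E,\ \|\varphi\|\le1\},\qquad t\ge0.$$

**Lemma 2.** *The following properties hold.*

*(i) The function $\kappa$ is nonincreasing and $\int_0^\infty\kappa(t)\,dt=n$.*

*(ii) Let $h:\mathbb R\to\mathbb R$ be integrable, with Fourier transform bounded by $1$ in modulus. If the restriction of $h$ to $\mathbb R_{\ge0}$ belongs to $E$, then $|h(t)|\le\kappa(t/2)$ for all $t\ge0$.*

**Proof:** Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of $E$. By the Cauchy–Schwarz inequality, $\kappa=\sum_i\varphi_i^2$, which has integral $n$. For $s\ge0$, the shift $\varphi\mapsto\varphi(s+\cdot)$ maps $E$ into itself and does not increase the norm on $\mathbb R_{\geq0}$. Thus $\kappa(t+s)\le\kappa(t)$, which proves (i).

For (ii), fix $t\geq0$ and let $q:=\sum_i\varphi_i(t/2)\varphi_i$. Then $\|q\|^2=\kappa(t/2)$, and $\int_0^\infty\varphi q=\varphi(t/2)$ for all $\varphi\in E$. Applying this identity twice to shifts of $h$ gives

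$$\int_0^\infty\!\!\int_0^\infty h(s+s')q(s')q(s)\,ds'ds=\int_0^\infty h(s+t/2)q(s)\,ds=h(t).$$

The left-hand side is the inner product of $q$ with $h*q(-\cdot)$ in $\mathcal L_2(\mathbb R)$. By Plancherel's theorem, its modulus is at most $\|q\|^2$. ∎

**Proposition 1.** *Let $G_k(t)=H_ke^{F_kt}B_k$, $t\geq0$, be finitely many real impulse responses with common input and output dimensions. Suppose that each $F_k\in\mathbb R^{n\times n}$ is Hurwitz and that each transfer function $\hat G_k$ has $\mathcal H_\infty$ norm at most $1$. Then, for all $f\in\mathcal L_2$,*

$$\int_0^\infty\max_k|(G_k*f)(t)|^2\,dt\le8n\,\|f\|^2. \tag{8}$$

**Proof:** Let $E_k$ and $\kappa_k$ be associated with the characteristic polynomial of $F_k$. The correlation

$$X_{kl}(t):=\int_{\mathbb R}G_k(t+\tau)G_l(\tau)^\top d\tau$$

is integrable, and its Fourier transform $\hat G_k(i\omega)\hat G_l(i\omega)^*$ has norm at most $1$. For $t\ge0$, $X_{kl}(t)$ equals $H_ke^{F_kt}$ times a constant matrix. By the Cayley–Hamilton theorem, its entries restricted to $\mathbb R_{\geq0}$ belong to $E_k$. We apply Lemma 2(ii) to $a^\top X_{kl}b$ for all unit vectors $a,b$ and obtain

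$$|X_{kl}(t)|\le\kappa_k(t/2),\qquad t\ge0. \tag{9}$$

Note that the right-hand side does not depend on $l$.

Let $\sigma(t)$ be the smallest index attaining the maximum in (8). Let $z$ be a bounded measurable signal with compact support in $\mathbb R_{\geq0}$. By Fubini's theorem,

$$\int z(t)^\top(G_{\sigma(t)}*f)(t)\,dt=\int\psi(\tau)^\top f(\tau)\,d\tau,\qquad \psi(\tau):=\int G_{\sigma(t)}(t-\tau)^\top z(t)\,dt,$$

where $\psi$ is defined on all of $\mathbb R$. Expanding its norm gives

$$\|\psi\|^2=\iint z(t)^\top X_{\sigma(t)\sigma(s)}(t-s)\,z(s)\,ds\,dt.$$

The integrand is symmetric in $(s,t)$. We restrict to $s<t$ and use (9):

$$\|\psi\|^2\le2\int|z(t)|\int_0^\infty\kappa_{\sigma(t)}(s/2)\,|z(t-s)|\,ds\,dt.$$

By Lemma 2(i), $s\mapsto\kappa_k(s/2)$ is nonincreasing with integral $2n$. It is therefore a positive superposition, of total mass $2n$, of the averaging kernels $h^{-1}\mathbf 1_{[0,h]}$. The inner integral is thus at most $2n\,\mathcal Mz(t)$, and (1) yields

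$$\|\psi\|^2\le4n\|z\|\,\|\mathcal Mz\|\le8n\|z\|^2.$$

Such signals $z$ are dense in $\mathcal L_2$, so (8) follows by duality. ∎

**Remark 1.** Theorem 1 extends to the cost $\int_0^te^{-\vartheta s}e^\top Qe\,ds$ proposed for gain design in [1, Section IV-A], when the inputs carry the same discount and $\gamma$ is the corresponding infinite-horizon gain. It suffices to apply Proposition 1 with $H_k=Q^{1/2}$ and $F_k-\frac\vartheta2I$, and to use causality. This covers unstable modes whose growth rate is below $\vartheta/2$. Nonzero initial errors increase $\|e_\sigma\|$ by at most the sum of the norms of the free responses.

## V. Performance limitations

Theorem 1 allows the selection to be made by an adversary. We now show that, in the worst case, the monitoring variables do no better.

### A. Without resets

By an *estimator* we mean any map from output signals to estimate signals, causal or not. Its gain is the supremum of $\|x-\hat x\|/\|(v,w)\|$ for $x(0)=0$. The next theorem is proved in Appendix A.

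**Theorem 2.** *For every $\theta\in(0,1)$ there is an integer $c_\theta$ with the following property. For all $N\ge1$ and $\alpha>0$, there exist a single-output plant of dimension $c_\theta(N+1)$ and constant gains $L_1,\dots,L_{N+1}$ such that:*

*(i) Assumption 1 holds with rate $\alpha$, all modes have the same gain $\gamma>0$, and no estimator has a smaller gain.*

*(ii) For every tuning with isotropic weights and $\nu\le\alpha$, there is a nonzero, bounded, compactly supported noise $w$ for which, with $v=0$ and without resets, every regular solution from rest satisfies*

$$\|e_\sigma\|^2\ \ge\ \theta(N+1)\,\gamma^2\|w\|^2\ \ge\ \theta(N+1)\max_k\|e_k\|^2. \tag{10}$$

The plant describes transport around a ring. A noise pulse creates an error pulse in every mode, and these pulses reach the heavily weighted point of the ring one after another. A weak additional noise slightly lowers the monitoring variable of a mode while its pulse is near that point. The supervisor therefore collects almost the whole error energy of every mode.

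On these solutions $\eta_\sigma<\eta_1$ at some times. Hence [1, Theorem 2] certifies a strict improvement of the monitored cost, while the state-error cost is multiplied by at least $\theta(N+1)$.

A different choice of weights does not change the order of the loss.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For all $N,n\ge1$ and every tuning for $n$ states and one output, there exist a plant and constant, possibly repeated, gains that satisfy Assumption 1 with $\alpha=\nu$ and for which the scheme without resets has*

$$c\min\{N+1,n\}\le\rho\le\min\{N+1,8n\}.$$

**Proof:** The upper bound is Theorem 1. Let $c_0:=c_{1/2}$. If $n<4c_0$, take $A=-\nu I$, $B=I$ and zero gains, which gives $\rho=1$. Otherwise, let $M:=\min\{N+1,\lfloor n/(2c_0)\rfloor\}\geq2$ and $n':=c_0M\le n/2$.

Order the eigenvalues of $\Lambda_2$ increasingly, take an orthonormal eigenbasis, and let $\lambda_2$ be the $n'$-th eigenvalue. For $i\le n'$, the plane spanned by eigenvectors $i$ and $n+1-i$ contains a unit vector $u_i$ with $u_i^\top\Lambda_2u_i=\lambda_2$. These planes are mutually orthogonal and invariant under $\Lambda_2$. Hence $x^\top\Lambda_2x=\lambda_2|x|^2$ on the span of the $u_i$. Moreover, $\lambda_2>0$ if $\Lambda_1=0$.

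Place on this span the example of Theorem 2 with $M$ modes, $\theta=1/2$ and $\alpha=\nu$. Let $\dot x=-\nu x$ on its orthogonal complement, and complete the bank with copies of $L_1$. Copies have the same errors and unpenalized costs as mode 1, so Step 3 of Appendix A and Lemma 1 give the same selected error on each interval used there. Thus $\rho\ge M/2\ge\min\{N+1,n\}/(8c_0)$. ∎

### B. With resets

A reset can place a mode in a state that no input could produce from rest, and about which $\gamma_k$ gives no information. As a result, no bound in terms of $n$ and $N$ survives. The proof is in Appendix B.

**Theorem 3.** *Fix a tuning with isotropic weights $\lambda_1,\lambda_2>0$. For $K>0$, consider*

$$\dot x=-\nu x,\quad x\in\mathbb R^2,\qquad y=Kx_1+w,\qquad L_1=\begin{bmatrix}2\\0\end{bmatrix},\quad L_2=\begin{bmatrix}1\\1\end{bmatrix}. \tag{11}$$

*Assumption 1 holds with $\alpha=\nu$. There is $c>0$, depending only on $\nu,\lambda_1,\lambda_2$, such that the scheme with resets has $\rho\ge cK$ for all sufficiently large $K$.*

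Without resets, the same plant and gains have $\rho\le2$.

### C. Time-varying gains

Bounded time-varying gains are allowed in [1, Remark 3]. The bound $N+1$ remains valid for them, but the bound $8n$ does not. The proof is in Appendix C.

**Proposition 2.** *Fix $N\ge1$, $\theta\in(0,1)$ and a tuning with isotropic weights and $\lambda_2>0$. There exist a single-output plant with $n=3$ and bounded piecewise constant gains that satisfy Assumption 1 with $\alpha=\nu$, uniformly in time, and for which the scheme without resets has $\rho\ge\theta(N+1)$.*

## VI. Conclusion

For linear time-invariant plants with stable constant-gain modes, the hybrid multi-observer without resets has a worst-case amplification of order $\min\{N,n\}$. Its improvement guarantee therefore does not extend to the integrated squared state error. For the general class of [1], such an extension fails even up to a constant factor and even if every mode is optimal. With resets, the $\mathcal L_2$ gains of the modes do not control the selected error through any factor depending on $n$ and $N$ only.

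These are worst-case statements, and they are compatible with the improvements observed numerically in [1]. We have not optimized the constants, and the one in Corollary 1 is very small. The best constant in (8) remains open, as does the existence of a bound independent of $N$ for high-gain observers of nonlinear plants.

## Appendix

### A. Proof of Theorem 2

*Step 1: the plant and the modes.* Let $M:=N+1$, and let $K\ge100$ be an integer that will depend only on $\theta$. Define

$$a:=\frac1{KM},\qquad T:=K^2M,\qquad m:=K^2T,\qquad \tau_k:=4(M+k),\qquad t_f:=9M.$$

It suffices to treat $\alpha=a$. Indeed, multiplying $A$, $B$ and all $L_k$ by $\alpha/a$ rescales time, preserves the $\mathcal L_2$ gains and maps isotropic weights to isotropic weights.

The state space is the space of real $T$-periodic trigonometric polynomials of degree less than $m$. It has dimension $2m-1$ and contains the Fejér kernel

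$$\Phi(s):=\frac{\sin^2(\pi ms/T)}{mT\sin^2(\pi s/T)},$$

which is nonnegative, has integral $1$ over a period and vanishes at each $\tau_k$. Since $|\sin(\pi s/T)|\ge2|s|/T$ for $|s|\le T/2$,

$$\Phi(s)\le\frac1{4K^2s^2}\quad(0<|s|\le T/2),\qquad \int_{d\le|s|\le T/2}\Phi(s)\,ds\le\frac1{2K^2d}\quad(d>0). \tag{12}$$

For a small $\delta>0$, define

$$Ap:=-ap-p',\qquad Cp:=p(-2)-p(2),\qquad b_k:=\Phi(\cdot+\tau_k),\qquad L_k:=\delta b_k,$$

with $B=0$ and $D=1$. We identify the state space with $\mathbb R^{2m-1}$ through a basis that is orthonormal for

$$|p|^2:=p(0)^2+\delta\int_0^Tp(s)^2ds. \tag{13}$$

We have $(e^{At}p)(s)=e^{-at}p(s-t)$. All eigenvalues of $A$ have real part $-a$, so Assumption 1 holds with $\alpha=a$ for small $\delta$. Since $b_k(0)=0$, the norm $|L_k|$ does not depend on $k$. Hence $g_k=\lambda r_k^2$ with a common factor $\lambda>0$.

*Step 2: the gains of the modes.* From rest, $x=0$, $y=w$ and $e_k=-\delta z_k^\delta$, where

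$$\dot z_k^\delta=(A-\delta b_kC)z_k^\delta+b_kw.$$

By (13), and because $A$ is Hurwitz, $\gamma_k/\delta$ converges as $\delta\to0$ to the $\mathcal H_\infty$ norm of the scalar system with impulse response $e^{-at}\Phi(\tau_k-t)$. We bound this norm by the $\mathcal L_1$ norm, period by period, and obtain

$$\lim_{\delta\to0}\frac\gamma\delta\le\sum_{j\ge0}e^{-ajT}=\frac1{1-e^{-K}}. \tag{14}$$

*Step 3: the selection.* For $\nu\in(0,a]$, take

$$w(t):=e^{-at}\bar w(t),\qquad \bar w(t):=\mathbf 1_{[0,1]}(t)+a\,e^{(2a-\nu)t}\,\mathbf 1_{[0,t_f]}(t).$$

As $e^{2at_f}=e^{18/K}\le2$, the second term of $\bar w$ lies in $[0,2a]$ and has integral at most $18/K$. In particular, $\bar w\le2$ and $\|w\|\le1+6/K$.

Uniformly in $t\in[0,t_f]$ and $\nu\in(0,a]$, we have $z_k^\delta=z_k+O(\delta)$, where

$$z_k(t)=e^{-at}\int_0^t\bar w(s)\,\Phi(\cdot+\tau_k-t+s)\,ds. \tag{15}$$

For $t\geq0$, let $\mu_k(t):=\int_{-2}^2\Phi(s+\tau_k-t)\,ds\in[0,1]$. Its derivative is $\mu_k'(t)=\Phi(\tau_k-t-2)-\Phi(\tau_k-t+2)$, so that $Cz_k(t)=e^{-at}(\mu_k'*\bar w)(t)$. From $r_k=w-\delta Cz_k^\delta$ we obtain, with the same uniformity,

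$$\frac{e^{\nu t}\xi_k(t)}\lambda=\int_0^te^{\nu s}w(s)^2ds-2\delta S_k(t)+O(\delta^2), \tag{16}$$

where $S_k(t):=\int_0^te^{(\nu-2a)s}\bar w(s)(\mu_k'*\bar w)(s)\,ds$. For $t\in[1,t_f]$, the definition of $\bar w$ and Fubini's theorem give

$$S_k(t)=\int_0^1e^{(\nu-2a)s}(\mu_k'*\bar w)(s)\,ds+a\int_0^t\bar w(s)\big(\mu_k(t-s)-\mu_k(0)\big)ds.$$

Since $\tau_k-3\ge4M$, (12) gives $|\mu_k'|\le a^2/64$ on $[0,1]$. The first integral is therefore at most $a^2/32\le a/K$ in modulus. Also by (12), $\mu_k(0)\le1/K$. The second term of $\bar w$ contributes at most $18/K$ in modulus to the last integral. Consequently,

$$\Big|\frac{S_k(t)}a-\int_0^1\mu_k(t-s)\,ds\Big|\le\frac{20}K. \tag{17}$$

Let $t\in I_j:=[\tau_j,\tau_j+1]\subset[1,t_f]$ and $s\in[0,1]$. Then $\mu_k(t-s)$ is the integral of $\Phi$ over an interval of radius $2$ whose center lies in $4(k-j)+[-1,1]$. For $k=j$, this interval contains $[-1,1]$. For $k\ne j$, it lies in $\{1\le|\cdot|\le T/2\}$. By (12) and (17),

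$$S_j(t)-S_k(t)\ge a\Big(1-\frac1{K^2}-\frac{40}K\Big)\ge\frac a2,\qquad t\in I_j,\ k\ne j.$$

In view of (16), $\xi_j<\xi_k$ on $I_j$ for all $k\ne j$, once $\delta$ is below a threshold that does not depend on the tuning. By Lemma 1, for small $\varepsilon$ every regular solution from rest has $\sigma=j$ on $I_j$, for each $j$.

*Step 4: the selected error.* For $t\in[\tau_j+1/K,\tau_j+1-1/K]$, (12) and (15) show that the value of the polynomial $z_j(t)$ at $0$ is at least

$$e^{-at_f}\int_{-1/K}^{1/K}\Phi(s)\,ds\ge e^{-9/K}\Big(1-\frac1{2K}\Big).$$

Together with (13), (14) and the bound on $\|w\|$, this yields

$$\liminf_{\delta\to0}\ \inf_{\nu\in(0,a]}\ \frac{\sum_j\int_{I_j}|e_j|^2dt}{M\gamma^2\|w\|^2}\ \ge\ \frac{(1-\frac2K)\,e^{-18/K}\,(1-\frac1{2K})^2\,(1-e^{-K})^2}{(1+\frac6K)^2}.$$

The right-hand side does not depend on $M$ and tends to $1$ as $K\to\infty$. Choose $K$ so that it exceeds $\theta$, and then choose $\delta$ small. The intervals $I_j$ are disjoint, so Step 3 gives (10) for small $\varepsilon$. Scaling $w$ as in Section III-B gives it for every $\varepsilon$.

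*Step 5: optimality of the modes.* Append one unmeasured state $\dot x_0=-x_0+\gamma v$, and extend each $L_k$ by a zero entry. This preserves Assumption 1 and changes nothing when $v=0$. The error transfer matrices are block diagonal, so every mode now has gain exactly $\gamma$.

If $w=0$, then $y=0$ for every $v$. Any estimator thus returns the same signal for $v$ and $-v$, and for one of them its error has norm at least $\|x_0\|$. Since $\sup_v\|x_0\|/\|v\|=\gamma$, item (i) holds. The dimension is $2m=2K^4M$, so we take $c_\theta=2K^4$. ∎

### B. Proof of Theorem 3

The eigenvalues of $F_1$ are $-\nu-2K$ and $-\nu$, and those of $F_2$ are $-\nu-K$ and $-\nu$. This gives Assumption 1. We have $\gamma_1=2/(\nu+2K)$ and $\gamma_2=\sqrt2/(\nu+K)$, so $\gamma^2\le2/K^2$. Moreover, $g_k=c_kr_k^2$ with $c_1:=\lambda_1+4\lambda_2$ and $c_2:=\lambda_1+2\lambda_2$, and thus $c_2<c_1<2c_2$.

We construct a noise that causes one reset and then keeps mode 2 selected. Throughout, $x=0$ and $z_k$ denotes the first component of $\hat x_k$.

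*Step 1: the reset.* Start with $w(t)=e^{-\nu t}$. Then $r_1=e^{-(\nu+2K)t}$ and $r_2=e^{-(\nu+K)t}$. Since $c_2<c_1$, a regular solution starts flowing with $\sigma=2$, possibly after a jump that changes only $\sigma$. During this flow,

$$\Delta(t):=e^{\nu t}(\eta_1-\eta_2)=\int_0^te^{-\nu s}\big(c_1e^{-4Ks}-c_2e^{-2Ks}\big)ds.$$

The integrand changes sign once, at the time $s_0$ given by $e^{-2Ks_0}=c_2/c_1$. For fixed $u>0$,

$$\lim_{K\to\infty}K\Delta(u/K)=\frac{c_1}4(1-e^{-4u})-\frac{c_2}2(1-e^{-2u}).$$

Because $c_1<2c_2$, this limit is negative for some $u=u_0$. For large $K$, $\Delta$ therefore changes sign exactly once, at some $t_1\in(s_0,u_0/K)$.

We keep the same noise slightly beyond $t_1$, so the solution must switch to mode 1 at $t_1$. Then $\eta_2^+=\eta_1+\varepsilon$ and $\hat x_2^+=\hat x_1(t_1)=(p,0)$, where

$$p=\frac{e^{-\nu t_1}(1-e^{-2Kt_1})}K\ge\frac{e^{-\nu u_0/K}}K\Big(1-\frac{c_2}{c_1}\Big). \tag{18}$$

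*Step 2: returning to mode 2.* Let both modes flow from $(p,0)$ with no further reset, and define

$$\Psi(t):=\int_{t_1}^te^{\nu s}(c_1r_1^2-c_2r_2^2)\,ds.$$

Just after the reset, $r_1=r_2>0$. We can thus keep $w=e^{-\nu t}$ up to a time $t_2\in(t_1,u_0/K)$ such that $\dot\Psi>0$ on $[t_1,t_2]$. On this interval $0<r_2<w\le1$, so $0<Kz_2(t_2)<1$.

Let $b:=c_2/(c_1-c_2)$ and $t_3:=t_2+h$. Set $w:=\sqrt{b/(Kh)}$ on $(t_2,t_3]$ and $w:=0$ afterwards. As $h\to0$ with $K$ fixed, the estimates change by $O(\sqrt h)$ on $(t_2,t_3]$, and $r_k=w+O(1)$ there. Hence $\dot\Psi>0$ on this interval for small $h$, and

$$\Psi(t_3)-\Psi(t_2)\to e^{\nu t_2}(c_1-c_2)\,b/K=e^{\nu t_2}c_2/K.$$

After $t_3$, the residual $r_2=-Kz_2$ decays at rate $\nu+K$. Thus $\Psi$ decreases by at most

$$c_2\int_{t_3}^\infty e^{\nu s}r_2^2\,ds=\frac{c_2\,e^{\nu t_3}\,(Kz_2(t_3))^2}{\nu+2K},$$

whose limit as $h\to0$ is at most $e^{\nu t_2}c_2/(2K)$.

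We can therefore fix $h$ such that $t_3<u_0/K$, $\Psi$ is strictly increasing on $[t_1,t_3]$, and $\inf_{t\ge t_3}\Psi(t)>0$. For small $\varepsilon$, the function $e^{\nu t}(\eta_1-\eta_2)=\Psi(t)-\varepsilon e^{\nu t_1}$ then has exactly one zero after the reset, and this zero precedes $t_3$. The solution switches to mode 2 there. This jump changes only $\sigma$, and no later jump occurs.

*Step 3: the selected error.* Both components of $\hat x_2$ receive the same injection. Their difference is therefore $pe^{-\nu(t-t_1)}$ after the reset, and

$$\|e_\sigma\|^2\ge\int_{t_3}^\infty\frac{p^2}2e^{-2\nu(t-t_1)}dt\ge\frac{p^2}{4\nu}e^{-2\nu u_0/K}.$$

We also have $\|w\|^2\le(u_0+b)/K$. With (18) and $\gamma^2\le2/K^2$, we conclude that

$$\rho\ge\frac{(1-c_2/c_1)^2\,e^{-4\nu u_0/K}}{8\nu(u_0+b)}\,K.\qquad∎$$

### C. Proof of Proposition 2

Let $M:=N+1$. For positive parameters $t_0,h,\Gamma,\beta$, with $e^{2\nu h}<2$ and $\beta$ small, consider

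$$\dot x_1=-\nu x_1+\beta\Gamma v,\qquad \dot x_2=-x_2/\beta,\qquad \dot x_3=-x_3/\beta^2,\qquad y=z+w,$$

where $z:=x_1/\beta$. Define the intervals

$$I_k':=t_0+\big((2k-2)h,(2k-1)h\big),\qquad I_k:=t_0+[(2k-1)h,2kh].$$

Take $L_k(t):=(0,\ \mathbf 1_{I_k}(t)/\beta,\ m_k(t))^\top$, where $m_k(t)\in[0,1/\beta]$ is determined by

$$|L_k(t)|^2=\beta^{-2}-2^k\,\mathbf 1_{I_k'}(t).$$

The matrices $F_k(t)$ have diagonal $(-\nu,-\beta^{-1},-\beta^{-2})$, and their other nonzero entries are bounded and lie in the first column. Assumption 1 thus holds with $\alpha=\nu$ and $P_k=\operatorname{diag}(c,1,1)$ for large $c$.

From rest, all modes have the residual $z+w$. The first and third components of $e_k$ have gain $O(\beta)$ as $\beta\to0$. The second is $-\mathbf 1_{I_k}(z+w)$ filtered by $1/(1+\beta s)$. Since $|z(t)|\le\Gamma\|v\|/\sqrt{2\nu}$,

$$\gamma\le1+\Gamma\sqrt{h/(2\nu)}+O(\beta).$$

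Choose $w=0$ and $v(t)=\sqrt{2\nu}\,e^{\nu(t-t_0)}\mathbf 1_{[0,t_0]}(t)$. Then $\|v\|\le1$ and

$$z(t)=\frac{\Gamma(1-e^{-2\nu t_0})}{\sqrt{2\nu}}\,e^{-\nu(t-t_0)},\qquad t\ge t_0.$$

Up to a term common to all modes, $e^{\nu t}\xi_k(t)$ equals $-\lambda_22^k\int_{I_k'\cap[0,t]}e^{\nu s}z^2ds$. For $t\in I_j$, this quantity vanishes if $k>j$. For $k\le j$, it is negative and strictly decreasing in $k$, because $2e^{-2\nu h}>1$. By Lemma 1, $\sigma=j$ on $I_j$ for small $\varepsilon$.

As $\beta\to0$, the second component of $e_j$ converges to $-z$ in $\mathcal L_2(I_j)$. Therefore

$$\liminf_{\beta\to0}\rho\ \ge\ M\,(1-e^{-2\nu t_0})^2\,e^{-4\nu Mh}\,\frac{\Gamma^2h/(2\nu)}{\big(1+\Gamma\sqrt{h/(2\nu)}\big)^2}.$$

The right-hand side exceeds $\theta M$ if we take $t_0$ large, $h$ small and then $\Gamma$ large. ∎
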